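# A Short Proof of the Minimum-Seeking Property of Analog Neural Networks with Multilinear Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of a theorem of Vidyasagar on analog neural networks that minimize a multilinear polynomial over $\{0,1\}^n$. Given a sequence of gains tending to infinity, the theorem asserts that, for almost every small bias vector and all large gains in the sequence, every trajectory starting outside a nowhere dense set converges to a point near a local minimum. The original proof locates all high-gain equilibria and analyzes three types separately. Here only the stable equilibria are followed as the gain grows, and they are controlled by one $2\times2$ determinant inequality. No contraction argument or stable manifold theorem is used, and the sigmoids need only be continuously differentiable increasing bijections onto $(0,1)$. The distance to the local minimum is bounded by the tails of the sigmoids, and tends to zero as the gain $\lambda$ grows. The rate $o(1/\lambda)$ printed in the original statement is shown to be valid in general exactly when the tails at $\pm s$ are $o(1/s)$.**

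## I. Introduction

The use of feedback neural networks for discrete optimization goes back to Hopfield, who showed that a network with symmetric interconnections decreases an energy function, both for two-state neurons [4] and for neurons with graded responses [5]. Hirsch [3] studied the convergence of the analog network, and Vidyasagar [10] analyzed its equilibria at high gain. In [11], Vidyasagar passed from quadratic to multilinear objective functions by means of the network

$$\dot u_i=-\frac{u_i}{\alpha_i}-\partial_iE(x)+b_i,\qquad x_i=g_i(\lambda u_i),\qquad i=1,\dots,n. \tag{1.1}$$

Here $E$ is the objective function, the $\alpha_i>0$ are time constants, $b$ is a bias vector, and $\lambda>0$ is the gain. Two conditions are imposed in [11] on the sigmoids $g_i$.

**A1)** Each $g_i:\mathbb R\to(0,1)$ is continuously differentiable, strictly increasing, and onto.

**A2)** For each $\delta>0$, $\lambda g_i'(\lambda s)\to0$ as $\lambda\to\infty$, uniformly over $|s|\ge\delta$.

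A polynomial $E$ is *multilinear* if it is affine in each variable. Two corners, that is, points of $\{0,1\}^n$, are *adjacent* if they differ in one component. A corner $e$ is a *local minimum* if $E(e)\le E(e')$ for all adjacent $e'$. The main result of [11], Theorem 3.2 there, concerns a multilinear $E$ and an arbitrary sequence of gains $\lambda_j\to\infty$. It states that, for almost every small $b$ and all large $j$, the state $x(t)$ converges to a point near a local minimum unless $x(0)$ lies in a nowhere dense set.

The proof in [11] first determines where the equilibria cluster as $\lambda\to\infty$, treating the interior, the faces, and the corners of the cube in turn. It then matches equilibria with cluster points by contraction arguments. Finally, it linearizes the network at each of the three types, with a different scaling for each.

Our aim is to show that this classification can be avoided. At a fixed gain and a generic bias, almost every trajectory converges to an equilibrium at which a certain symmetric matrix is positive definite. Multilinearity makes the diagonal of this matrix independent of $\lambda$, so its off-diagonal entries stay bounded although they carry a factor of $\lambda$. By Sard's theorem, for almost every bias this is possible at high gain only near a corner.

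One clause of the original statement needs care. The distance to the local minimum is written there as $o(1/\lambda_j)$, whereas the argument in [11] shows only that it tends to zero. Read literally, as defined in [11, (1.11)], the rate is false for some sigmoids that satisfy A1) and A2). We prove an explicit bound that always tends to zero, and that gives the literal rate for every choice of sigmoids for which the literal statement is true.

The paper is organized as follows. Section II treats a fixed gain, and Section III lets the gain grow. These two sections contain the whole proof and use only A1). Section IV is a supplement, which settles the question of the rate and shows that under A2) the gain need not be confined to a sequence. Section V compares the proof with earlier work and identifies the ideas borrowed from it. Section VI concludes.

As for notation, $A=\mathrm{Diag}\{\alpha_1,\dots,\alpha_n\}$, the map $g$ applies $g_i$ to the $i$th component, and $H(x)=[h_{ik}(x)]$ is the Hessian of $E$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ the maximum norm. A *null* set is a set of Lebesgue measure zero.

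## II. Some General Results

In this section $\lambda$ is fixed, A1) holds, and $E$ may be any twice continuously differentiable function on $\mathbb R^n$.

A vector $y$ is a *regular value* of a $C^1$ map $\mathbb R^m\to\mathbb R^m$ if the Jacobian matrix is nonsingular at every preimage of $y$. Besides elementary analysis and the basic theory of differential equations, we use two standard theorems.

- *Sard's theorem* [8]: Almost every $y$ is a regular value of a given $C^1$ map $\mathbb R^m\to\mathbb R^m$.
- *LaSalle's principle* [7]: If a $C^1$ function $V$ satisfies $\dot V\le0$ along a $C^1$ vector field, then every trajectory that is bounded for $t\ge0$ approaches the largest invariant subset of $\{\dot V=0\}$.

Write (1.1) as

$$\dot u=b-\Psi_\lambda(u),\qquad \Psi_\lambda(u)=A^{-1}u+\nabla E(g(\lambda u)). \tag{2.1}$$

The right side is $C^1$ and equals $-A^{-1}u$ plus a bounded term. Hence solutions exist for all time, they are bounded for $t\ge0$, and the flow maps $\varphi_t$ are $C^1$ diffeomorphisms of $\mathbb R^n$. The equilibria are the solutions of

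$$u_i=\alpha_i\,[\,b_i-\partial_iE(x)\,],\qquad x_i=g_i(\lambda u_i),\qquad i=1,\dots,n. \tag{2.2}$$

***Proposition 2.1:*** If $b$ is a regular value of $\Psi_\lambda$, then there are finitely many equilibria, and every trajectory converges to one of them.

*Proof:* The equilibria form a compact set by (2.2), and they are isolated by the inverse function theorem. So they are finite in number. Hopfield's energy function

$$V(u)=E(x)-b^Tx+\sum_i\frac{\lambda}{\alpha_i}\int_0^{u_i}s\,g_i'(\lambda s)\,ds$$

satisfies $\partial V/\partial u_i=-\lambda g_i'(\lambda u_i)\dot u_i$. Therefore

$$\dot V=-\sum_i\lambda g_i'(\lambda u_i)\,\dot u_i^2\le0 .$$

If $\dot V\equiv0$ along a trajectory, then each $\dot x_i=\lambda g_i'(\lambda u_i)\dot u_i$ vanishes. Thus $x$ is constant, and so is $u$, because $g$ is injective. By LaSalle's principle every trajectory approaches the finite set of equilibria, and by continuity it approaches just one of them. ∎

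With an equilibrium $p$ we associate the symmetric matrix

$$P=A^{-1}+\lambda J^{1/2}HJ^{1/2},\qquad J=\mathrm{Diag}\{g_i'(\lambda p_i)\},\quad H=H(g(\lambda p)). \tag{2.3}$$

***Definition 2.1:*** The equilibrium $p$ is a *sink* if $P$ is positive definite. The *basin* of an equilibrium is the set of $u(0)$ whose trajectories converge to it.

***Proposition 2.2:*** If $b$ is a regular value of $\Psi_\lambda$, then the basin of a sink is open, and the basin of any other equilibrium is null.

*Proof:* Let $p$ be an equilibrium, so that $\nabla\Psi_\lambda(p)=A^{-1}+\lambda HJ$. Let $D$ be $J^{1/2}$ with any zero diagonal entries replaced by $\eta>0$. Then

$$D\,\nabla\Psi_\lambda(p)\,D^{-1}=A^{-1}+\lambda DHJ^{1/2}\to P\quad\text{as }\eta\to0 .$$

In particular, $\det P=\det\nabla\Psi_\lambda(p)\ne0$. Fix $\eta$ and a closed ball $B$ centered at $p$ such that

$$\|D\,\nabla\Psi_\lambda(u)\,D^{-1}-P\|\le\frac1{2\|P^{-1}\|}\quad\text{for all }u\in B .$$

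Let $u(t)$ and $\tilde u(t)$ be two trajectories, and put $z=D(u-\tilde u)$. While both lie in $B$, the mean value inequality gives $\|\dot z+Pz\|\le\|z\|/(2\|P^{-1}\|)\le\frac12\|Pz\|$. Consequently

$$\frac d{dt}\,z^TPz=2(Pz)^T\dot z\le-\|Pz\|^2. \tag{2.4}$$

Suppose $p$ is a sink. Taking $\tilde u\equiv p$ in (2.4) shows that $z^TPz$ is a strict Lyapunov function at $p$. So the basin contains a neighborhood of $p$, and it is open by continuity of the flow.

Suppose $p$ is not a sink. Since $P$ is symmetric and nonsingular, there is a $w$ with $w^TPw<0$. Let $W$ be the Borel set of initial states whose trajectories stay in $B$ for $t\ge0$ and converge to $p$. For two such trajectories, $z^TPz$ is nonincreasing and tends to zero, so it is nonnegative at $t=0$. Hence every line parallel to $D^{-1}w$ meets $W$ at most once, and $W$ is null by Fubini's theorem. The basin is the union of the sets $\varphi_{-k}(W)$, $k=0,1,2,\dots$, so it is null too. ∎

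## III. Main Results

From now on $E$ is multilinear. Let $\epsilon$ be the smallest nonzero value of $|E(e)-E(e')|$ over pairs of adjacent corners, or $\epsilon=1$ if there is none. The tails of the sigmoids are measured by

$$\tau(s)=\max_i\,\max\{g_i(-s),\,1-g_i(s)\},$$

which decreases to zero as $s\to\infty$.

***Theorem 3.1:*** Let $E$ be multilinear, let A1) hold, and let $\{\lambda_j\}$ be positive numbers tending to infinity. For almost every $b$ with $\|b\|_\infty<\epsilon$, there exist $c>0$ and $N$ such that the following holds whenever $\lambda=\lambda_j$ with $j\ge N$. For all $x(0)\in(0,1)^n$ outside a nowhere dense null set, the state $x(t)$ of (1.1) converges to a vector $x^*$ satisfying

$$\|x^*-e\|_\infty\le\tau(c\lambda) \tag{3.1}$$

for some local minimum $e$ of $E$ over $\{0,1\}^n$.

*Remarks:*

1) This is [11, Theorem 3.2] with an explicit error term and without assumption A2). The derivatives $g_i'$ may have zeros.

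2) The bound (3.1) always tends to zero as $\lambda\to\infty$. It is $o(1/\lambda)$ if $s\tau(s)\to0$, and it is at most $\exp(-c\lambda)$ for the logistic sigmoid.

The proof rests on one inequality. Since $h_{ii}=0$, the diagonal entries of $P$ are $1/\alpha_i$. At a sink $u$, with $x=g(\lambda u)$, the $2\times2$ principal minors of $P$ are positive. Therefore

$$g_i'(\lambda u_i)\,g_k'(\lambda u_k)\,h_{ik}(x)^2<\frac1{\lambda^2\alpha_i\alpha_k}\quad\text{for all }i,k, \tag{3.2}$$

the case $i=k$ being trivial.

***Proposition 3.2:*** Let $E$ be multilinear and let A1) hold. For almost every $b\in\mathbb R^n$ there exist $c>0$ and $\Lambda$ such that, for all $\lambda\ge\Lambda$, every sink satisfies $|u_i|\ge c$ for all $i$.

*Proof:* For each nonempty $I\subseteq\{1,\dots,n\}$ and each corner $e$, define $\Phi_{I,e}:\mathbb R^I\to\mathbb R^I$ by

$$\Phi_{I,e}(v)=\big(\partial_iE(y)\big)_{i\in I},\qquad y_i=\begin{cases}g_i(v_i),&i\in I,\\ e_i,&i\notin I.\end{cases}$$

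Its Jacobian matrix is

$$\nabla\Phi_{I,e}(v)=\big[h_{ik}(y)\,g_k'(v_k)\big]_{i,k\in I}. \tag{3.3}$$

By Sard's theorem, for almost every $b$ the subvector $b_I$ is a regular value of $\Phi_{I,e}$ for all $I$ and $e$. Fix such a $b$.

If the assertion fails, there is a sequence of gains $\lambda\to\infty$ with corresponding sinks $u$ such that $\min_i|u_i|\to0$. After passing to a subsequence, $u_l\to0$ for a fixed index $l$, and $x=g(\lambda u)$ converges to some $q\in[0,1]^n$. Put $I=\{i:0<q_i<1\}$.

If $I$ is empty, then $q$ is a corner, and (2.2) gives $b_l=\partial_lE(q)$. Since $\partial_lE$ does not depend on $x_l$, the map $\Phi_{\{l\},q}$ is constant with value $b_l$. This contradicts regularity.

If $I$ is nonempty, choose a corner $e$ that agrees with $q$ outside $I$. For $i\in I$ we have $\lambda u_i\to v_i:=g_i^{-1}(q_i)$, and so $u_i\to0$. Passing to the limit in (2.2) and (3.2) gives

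$$\Phi_{I,e}(v)=b_I,\qquad g_i'(v_i)\,g_k'(v_k)\,h_{ik}(q)^2=0\quad\text{for all }i,k\in I .$$

Thus either some $g_k'(v_k)$ vanishes, or $h_{ik}(q)=0$ for all $i,k\in I$. In both cases the matrix (3.3) has a zero column, again contradicting regularity. ∎

*Proof of Theorem 3.1:* By Sard's theorem, almost every $b$ is a regular value of all the countably many maps $\Psi_{\lambda_j}$. Fix such a $b$ with $\|b\|_\infty<\epsilon$ for which Proposition 3.2 also holds, and let $\lambda=\lambda_j\ge\Lambda$.

By Propositions 2.1 and 2.2, the set of $u(0)$ whose trajectories do not converge to a sink is closed and null. The map $u\mapsto g(\lambda u)$ is a $C^1$ homeomorphism onto $(0,1)^n$. Hence the corresponding set of $x(0)$ is null and closed in $(0,1)^n$, and therefore nowhere dense.

Now let $u$ be a sink and $x^*=g(\lambda u)$. Set $e_i=1$ if $u_i>0$ and $e_i=0$ if $u_i<0$. Since $|u_i|\ge c$ for all $i$, inequality (3.1) holds.

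It remains to show that $e$ is a local minimum. Let $e'$ be the corner that differs from $e$ only in component $i$. Then $\sigma=e_i'-e_i=\pm1$ has the sign opposite to that of $u_i$, so (2.2) gives

$$\sigma\,\partial_iE(x^*)=\sigma b_i+|u_i|/\alpha_i\ge-\|b\|_\infty .$$

Let $L$ be a Lipschitz constant of $\nabla E$ on $[0,1]^n$ in the maximum norm. Since $E$ is affine in $x_i$,

$$E(e')-E(e)=\sigma\,\partial_iE(e)\ge-\|b\|_\infty-L\,\tau(c\lambda).$$

The right side depends neither on the sink nor on $i$, and it exceeds $-\epsilon$ for all large $j$. By the definition of $\epsilon$, this forces $E(e')\ge E(e)$. ∎

## IV. Role of the Tails of the Sigmoids

The two results below are not needed for Theorem 3.1. The first determines when the rate $o(1/\lambda)$ is valid.

***Proposition 4.1:*** Let A1) hold. If $s\tau(s)\to0$ as $s\to\infty$, then the bound (3.1) is $o(1/\lambda)$. Otherwise there exist a linear $E$ with a unique local minimum $e$, gains $\lambda_j\to\infty$, and $\kappa>0$ such that $\|x^*-e\|_\infty\ge\kappa/\lambda_j$ for all $j$, all $\|b\|_\infty<1$, and all initial states.

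*Proof:* The first statement is immediate. Suppose $s\tau(s)\not\to0$. Then there exist an index $i$, a number $\gamma>0$, and positive $s_j\to\infty$ such that either $1-g_i(s_j)\ge\gamma/s_j$ for all $j$, or $g_i(-s_j)\ge\gamma/s_j$ for all $j$. Put $\lambda_j=s_j/(2\alpha_i)$ and $\kappa=\gamma/(2\alpha_i)$.

In the first case take $E=-\sum_kx_k$, whose only local minimum is $(1,\dots,1)$. Every trajectory has $u_i(t)\to\alpha_i(1+b_i)<2\alpha_i$, so $1-x_i^*\ge1-g_i(s_j)\ge\kappa/\lambda_j$.

In the second case take $E=\sum_kx_k$, whose only local minimum is $0$. Now $u_i(t)\to\alpha_i(b_i-1)>-2\alpha_i$, so $x_i^*\ge g_i(-s_j)\ge\kappa/\lambda_j$. ∎

***Example 4.1:*** Let $g_i(s)=\frac12+\frac1\pi\arctan s$. Then A1) holds. So does A2), because $\lambda g_i'(\lambda s)\le1/(\pi\lambda\delta^2)$ for $|s|\ge\delta$. However, $s\tau(s)\to1/\pi$. Thus the hypotheses of [11] do not imply the literal rate $o(1/\lambda)$.

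The second result shows what is gained by assuming A2).

***Proposition 4.2:*** Let $E$ be multilinear, and let A1) and A2) hold. Then, for almost every $b$ with $\|b\|_\infty<\epsilon$, the conclusion of Theorem 3.1 holds for all sufficiently large real $\lambda$.

*Proof:* The sequence $\{\lambda_j\}$ was used only to make $b$ a regular value of $\Psi_\lambda$. So it suffices to show that almost every $b$ is a regular value of $\Psi_\lambda$ for all large $\lambda$.

Choose $b$ as in the proof of Proposition 3.2. Require also that there be no $q\in[0,1]^n$ and $l\notin I:=\{i:0<q_i<1\}$ with $b_i=\partial_iE(q)$ for all $i\in I\cup\{l\}$. This excludes only a null set. Indeed, for each of the finitely many choices of $I$, $l$, and the binary components of $q$, these equations confine $|I|+1$ components of $b$ to a polynomial image of an $|I|$-dimensional cube.

Suppose there are equilibria $u$ with $\det\nabla\Psi_\lambda(u)=0$ along a sequence $\lambda\to\infty$. Pass to a subsequence with $x\to q$, and define $I$, $e$, and $v$ as in the proof of Proposition 3.2. For $i\in I$ we again have $u_i\to0$ and $b_i=\partial_iE(q)$. By (2.2) and the extra requirement on $b$, each $u_k$ with $k\notin I$ has a nonzero limit. Hence $\lambda g_k'(\lambda u_k)\to0$ for $k\notin I$, by A2).

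Divide the columns of $\nabla\Psi_\lambda(u)=A^{-1}+\lambda HJ$ indexed by $I$ by $\lambda$. The resulting matrices have a block-triangular limit, and

$$\lambda^{-|I|}\det\nabla\Psi_\lambda(u)\to\det\nabla\Phi_{I,e}(v)\prod_{k\notin I}\alpha_k^{-1}\ne0,$$

where the determinant on the right is read as $1$ if $I$ is empty. This is a contradiction. ∎

## V. Connections to Earlier Work

### A. The Original Proof

From [11] we keep the bias vector, the application of Sard's theorem to $\Psi_\lambda$ and to the faces of the cube, and the choice of $\epsilon$. Proposition 2.1 is the usual energy argument of [3], [5], and [11]. The block-triangular limit in Proposition 4.2 is adapted from [11, Proposition 3.6]. The savings in the main proof are as follows.

1) The description of the cluster points and their one-to-one correspondence with the equilibria [11, Propositions 2.3–2.5 and Theorem 2.6] are replaced by the extraction of one convergent subsequence. We never need to know that an equilibrium exists, or is unique, near a given point.

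2) The three high-gain linearizations [11, Propositions 3.4–3.6] are replaced by (3.2). We show that sinks are near corners, but never that equilibria near corners are sinks. Together with item 1), this is why A2) drops out.

3) Stable manifolds are replaced by (2.4), which handles sinks and other equilibria at once.

### B. Related Dynamics

We know of no other proof of the theorem for network (1.1), but there are parallel results for other systems. Absil and Sepulchre [1] study gradient systems of $E$ on the cube, show that their stable attractors yield local minima, and relate them to (1.1). Atencia, Joya, and Sandoval [2] analyze the stability of equilibria in a modified higher-order Hopfield network.

The closest parallel is due to Swenson and Poor [9], who treat smooth fictitious play in potential games with two actions per player. Their rest points solve an equation of the form (2.2) with logistic sigmoids. Their argument is brief, but its plan is similar to that of [11]. It quotes a genericity theorem in which all coefficients of $E$ may vary, states a one-to-one correspondence between rest points and their limits with the proof omitted, and analyzes a block decomposition of the Jacobian using the exponential tails. Sections II and III need neither the correspondence nor the decomposition.

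Two further ideas have clear precedents. Kleinberg, Piliouras, and Tardos [6] show, for multiplicative updates in congestion games, that stability forces the pairwise interactions of randomizing players to vanish. They then rule this out for generic costs by an argument of Sard type. Proposition 3.2 applies the same idea in the high-gain limit, with (3.2) supplying the estimate at finite gain. Also, a quadratic form that is monotone along the difference of two solutions, as in (2.4), is the classical cone condition of hyperbolic dynamics; see, e.g., [12].

## VI. Conclusions

We have derived the minimum-seeking property of network (1.1), for multilinear objectives, generic small biases, and high gains, from an energy function, a quadratic form, and a $2\times2$ minor. Along a prescribed sequence of gains, A1) is the only assumption needed on the sigmoids. Their tails determine the accuracy of the limit, and A2) permits all large real gains.

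Like the original proof, this one gives no estimate of how large the gain must be, because $c$ and $\Lambda$ come from a compactness argument. It would be useful to bound these constants in terms of $E$, $b$, and the sigmoids.
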